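\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{RLHF and DPO via Hoeffding's Lemma:\\ A Short Proof of Their Statistical Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

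\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper and minimax lower bounds of \citet{nika} for reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) with linear rewards and loglinear policies. One argument gives both upper bounds, and one family of instances gives both lower bounds. Apart from elementary inequalities, the only tool is Hoeffding's lemma, which we apply three times. The constants are explicit and depend polynomially on the parameter radius. The original statements need corrections. Most notably, the coverage coefficient in the DPO bound must be squared, as it is in the original calculation. We prove the corrected statements and give counterexamples to the printed ones.
\end{abstract}

\section{Introduction}

There are two standard ways to turn pairwise human judgments into a policy. RLHF fits a reward model and then maximizes a KL-regularized value \citep{christiano,ziegler}. DPO fits the policy to the judgments directly \citep{rafailov}. The main result of \citet[Section 4]{nika} is a pair of theorems comparing them under exact optimization. With $n$ comparisons and temperature $\beta$, the rates are $\sqrt{d_R/n}$ for RLHF and $d_P/(\beta n)$ for DPO, up to coverage factors. Here $d_R$ and $d_P$ are the reward and policy dimensions.

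Their proof treats the two methods separately. It also imports the statistical work: two estimation bounds and two minimax lower bounds, from \citet{zhu} and \citet{shah}. This suggests a question.

\medskip
\emph{Can all four bounds be proved together, from first principles, by a short argument?}
\medskip

They can. Table~\ref{tab:bounds} lists the bounds, and our contributions are as follows.
\begin{itemize}
\item We prove both upper bounds at once. Hoeffding's lemma converts parameter error into suboptimality, and it also controls the noise in the likelihood equation.
\item We prove both lower bounds on one hypercube. Each coordinate on which a policy leans the wrong way costs $\beta\log\cosh\tau$, for an explicit $\tau$. The linear range of $\log\cosh$ gives the RLHF rate and the quadratic range gives the DPO rate. One Cauchy--Schwarz inequality shows that many coordinates are wrong. Most of the simplification lies here.
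\item We identify where the printed statements fail, and which versions hold.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & RLHF & DPO\\
\midrule
Upper bound on $\calG=G-D$ & $O\big(\Lambda_R\sqrt{d_R/n}\big)$ & $O\big(\Lambda_P^2d_P/(\beta n)\big)$\\
Minimax lower bound & $G=\Omega\big(\Lambda_R\sqrt{d_R/n}\big)$ & $\calG=\Omega\big(\max\{\Lambda_P^2,d_P\}/(\beta n)\big)$\\
\bottomrule
\end{tabular}
\caption{The bounds proved here, for large $n$, bounded radii, fixed confidence and $\lambda=1/n$. The gaps $G,\calG$ and the coverage coefficients $\Lambda_R,\Lambda_P$ are defined in Sections~\ref{sec:setting} and~\ref{sec:main}.}
\label{tab:bounds}
\end{table}

\section{Related Work}

\paragraph{Estimation from pairwise comparisons.}
\citet{shah} and \citet{zhu} bound the error of the maximum likelihood estimator using strong convexity and a tail inequality for quadratic forms. Lemma~\ref{lem:mle} is a compressed version of their argument. Its Gaussian linearization is the device behind the inequality of \citet{hsu}. Its use of secant slopes of the sigmoid to avoid exponential constants is familiar from logistic bandits \citep{faury}. \citet{chowdhury} and \citet{han} analyze loglinear DPO as an estimator, and \citet{zhou} reduce both RLHF and DPO to logistic regression. \citet{shi} note that the two methods have the same sample complexity when they share linear features.

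\paragraph{KL-regularized bandits.}
\citet{zhao24} and \citet{zhao26} obtain fast rates from a mean-value expansion of the gap and covering numbers. They also prove lower bounds with a fast and a slow regime, under other notions of coverage. \citet{kim} prove a lower bound for offline preference learning by the Yang--Barron method. The use of Hoeffding's lemma in Lemma~\ref{lem:tilt} is known; see, for example, \citet{hamidieh}.

\paragraph{Lower bound techniques.}
Hypercube action sets are standard for linear bandits \citep[Chapter 24]{lattimore}, and \citet{liu} use a shifted hypercube for logistic bandits. \citet{duchi} replace packings by counts of nearby hypotheses. Change of measure through the $\chi^2$ divergence appears in \citet{chen} and \citet{venkataramanan}. We claim none of these devices as new. Our contribution is an instance and an arrangement for which each step takes a few lines.

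\section{Formal Setting}\label{sec:setting}

We work in the model of \citet{nika}.

\paragraph{Notation.}
We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{u}_\Sigma^2=u^\top\Sigma u$, and $\sigma(u)=1/(1+e^{-u})$. Hoeffding's lemma \citep{hoeffding} states that a random variable $U$ with values in an interval of length $\ell$ satisfies
\begin{equation}\label{eq:H}
\log\E e^{U}\le \E U+\ell^2/8. \tag{H}
\end{equation}

\subsection{Preliminaries}

Contexts $x$ and actions $y$ range over finite sets, and $\rho$ is a distribution on contexts. The features $\phi(x,y)\in\R^{d_R}$ and $\psi(x,y)\in\R^{d_P}$ have norm at most one. Fix $F,B,\beta>0$ and a reference policy $\mu$.

\begin{definition}[Reward and policy classes]
The class $\calF$ consists of the functions $r_\omega=\ip{\omega}{\phi}$ with $\norm{\omega}\le F$ and values in $[0,1]$. The class $\Pi$ consists of the policies $\pi_\theta(y|x)\propto\exp\ip{\theta}{\psi(x,y)}$ with $\norm{\theta}\le B$.
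\end{definition}

\subsection{Offline Learning from Human Preferences}

The true reward $r^*$ has values in $[0,1]$. The data consist of triples $(x_i,y_i,y_i')$, $i\le n$, and labels $o_i\in\{0,1\}$, where $o_i=1$ means that $y_i$ is preferred. We condition on the triples, which we call the \emph{design}. The labels are independent and follow the model of \citet{bradley}:
\[
\Prob(o_i=1)=\sigma(b_i),\qquad b_i=r^*(x_i,y_i)-r^*(x_i,y_i')\in[-1,1].
\]

\subsection{RLHF and DPO}

The negative log-likelihood of a candidate reward $r$ is
\begin{equation}\label{eq:loss}
\sum_{i=1}^n\big(\log(1+e^{u_i})-o_iu_i\big),\qquad u_i=r(x_i,y_i)-r(x_i,y_i').
\end{equation}
Let $\pi^*_r(y|x)=\mu(y|x)e^{r(x,y)/\beta}/Z_r(x)$, where $Z_r(x)$ normalizes. For any policy $\pi$,
\begin{equation}\label{eq:gibbs}
\E_{y\sim\pi(\cdot|x)}\Big[r(x,y)-\beta\log\frac{\pi(y|x)}{\mu(y|x)}\Big]
=\beta\log Z_r(x)-\beta\KL\big(\pi(\cdot|x)\,\|\,\pi^*_r(\cdot|x)\big).
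\end{equation}
Thus $\pi_r^*$ maximizes the regularized value at every context.

RLHF takes any minimizer $\widehat r$ of \eqref{eq:loss} over $\calF$ and returns $\widehat\pi=\pi^*_{\widehat r}$. Proposition~\ref{prop:ties} treats oracles that optimize only at the observed contexts. DPO substitutes $r=\beta\log(\pi/\mu)$ in \eqref{eq:loss} and returns any minimizer $\widetilde\pi$ over $\Pi$.

\subsection{Performance Metric}

Let $V^\pi=\E_{x\sim\rho,\,y\sim\pi(\cdot|x)}r^*(x,y)$ and $\calV^\pi=V^\pi-\beta\KL(\pi\|\mu)$. Divergences between policies are averaged over $\rho$. The gap, the regularized gap and their difference are
\[
G(\pi)=\max_{\pi'}V^{\pi'}-V^\pi,\qquad
\calG(\pi)=\max_{\pi'}\calV^{\pi'}-\calV^\pi,\qquad
D(\pi)=G(\pi)-\calG(\pi).
\]
Write $\pi^*=\pi^*_{r^*}$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:gap}
G(\pi)-D(\pi)=\calG(\pi)=\beta\KL(\pi\|\pi^*).
\end{equation}

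\section{Realizable Rewards: Exact Optimization}\label{sec:main}

The standing assumptions of \citet[Section 4]{nika} are $r^*=r_{\omega^*}\in\calF$ and $\pi^*=\pi_{\theta^*}\in\Pi$. We need only the first for RLHF and only the second for DPO. The following notation covers both methods.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & parameter $w$ & truth $w^*$ & features $\chi$ & dimension $d$ & radius $M$\\
\midrule
RLHF & $\omega$ & $\omega^*$ & $\phi$ & $d_R$ & $F$\\
DPO & $\beta\theta$ & $\beta\theta^*$ & $\psi$ & $d_P$ & $\beta B$\\
\bottomrule
\end{tabular}
\end{center}
Put $z_i=\chi(x_i,y_i)-\chi(x_i,y_i')$. For $\lambda>0$, let
\[
\Sigma=\frac1n\sum_{i=1}^nz_iz_i^\top,\qquad
\Lambda=\norm{(\Sigma+\lambda I)^{-1/2}},\qquad
K=10\max\{1,4M\}.
\]
Subscripts $R$ and $P$ select the RLHF and DPO versions.

\subsection{Theoretical Results}

We begin with the upper bounds. They hold for every design, all $\beta,\lambda>0$ and all $\delta\in(0,1)$.

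\begin{theorem}[RLHF]\label{thm:rlhf}
If $r^*\in\calF$, then with probability at least $1-\delta$,
\[
G(\widehat\pi)\le D(\widehat\pi)+2\Lambda_R\sqrt{\frac{K_R^2\,(d_R+\log(1/\delta))}{n}+4\lambda F^2}.
\]
\end{theorem}

The original bound has $S_R^{-1}=2+e^{-2F}+e^{2F}$ in place of $K_R$. It follows from ours, because $S_R^{-1}\ge4+4F^2\ge K_R/5$.

\begin{theorem}[DPO]\label{thm:dpo}
If $\pi^*\in\Pi$, then with probability at least $1-\delta$,
\[
G(\widetilde\pi)\le D(\widetilde\pi)+\frac{K_P^2\Lambda_P^2\,(d_P+\log(1/\delta))}{2\beta n}+2\beta\lambda\Lambda_P^2B^2.
\]
\end{theorem}

\noindent\emph{Proof sketch.} Both methods return an exponential tilt of $\pi^*$ by the error of a logistic regression. An error of norm $\varepsilon$ costs at most $\min\{2\varepsilon,\varepsilon^2/(2\beta)\}$. The two theorems are the two branches of this minimum. The full proof is in Appendix~\ref{app:upper}.\qed

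\medskip
For the lower bounds we use the following instances.

\begin{definition}[Hypercube family]\label{def:cube}
There is one context, the actions are $y\in\{-1,1\}^d$, and
\[
\phi(y)=\psi(y)=\tfrac14\big(y/\sqrt d+3e_1\big).
\]
Take any design with $\Sigma=sI$, $s>0$, and put
\[
R=\min\Big\{1,\ F,\ \beta B,\ \tfrac12\sqrt{d/(ns)}\Big\}.
\]
The reference policy is $\mu=\pi_{\theta_\mu}$ with $\theta_\mu=-3Re_1/(4\beta)$. For $v\in\{-1,1\}^d$, instance $v$ has true reward $r_v(y)=R\ip{\phi(v)}{\phi(y)}$.
\end{definition}

The shift by $3e_1$ only keeps the rewards nonnegative, and $\mu$ cancels its effect on $\pi^*$. Since $\norm{z_i}\le1/2$, we have $1/s\ge\max\{\Lambda^2,4d\}$. Appendix~\ref{app:lower} gives designs that realize every $s\in[1/(2n),1/(4d)]$ within a factor of two.

\begin{theorem}[Lower bounds]\label{thm:lower}
Every instance of Definition~\ref{def:cube} satisfies $r^*\in\calF$ and $\mu,\pi^*\in\Pi$. For every possibly randomized learner, there is an instance on which its output $\pi$ satisfies, with probability at least $1-e^{-d/32}$,
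\[
\calG(\pi)\ge2^{-12}\min\Big\{R,\frac{R^2}{\beta d}\Big\},
\qquad\text{and, if $d\ge4$,}\qquad G(\pi)\ge2^{-7}R.
\]
\end{theorem}

\noindent\emph{Proof sketch.} The optimal regularized policy is a product distribution, and the costs of wrong coordinates add up. If the labels were fair coins, more than a quarter of the coordinates would be wrong with high probability. The true labels are close enough to fair coins for this to persist. The full proof is in Appendix~\ref{app:lower}.\qed

\medskip
The confidence is at least $1-\delta$ when $d\ge32\log(1/\delta)$. For every $d$ it exceeds $0.03$, so the bounds also hold in expectation, up to an absolute factor. On this family the regularized rate is exact.

\begin{corollary}\label{cor:theta}
In Definition~\ref{def:cube}, suppose that $n\ge\tr(\Sigma^{-1})/\min\{1,F,\beta B\}^2$, and let
\[
\Gamma=\min\Big\{\sqrt{\frac{d}{ns}},\ \frac1{\beta ns}\Big\}.
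\]
Then the first bound of Theorem~\ref{thm:lower} gives $\calG(\pi)\ge2^{-14}\Gamma$. On every instance, each of RLHF and DPO achieves $\calG\le K^2\big(1+\log(1/\delta)/d\big)\Gamma$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Comparative Analysis}\label{sec:compare}

\paragraph{The original statements.}
\citet{nika} state that, with probability at least $1-\delta$,
\begin{align}
\calG(\widehat\pi)&=\Theta\bigg(\Lambda_R\sqrt{\frac{d_R+\log(6/\delta)}{S_R^2n}+\lambda F^2}\bigg),\label{eq:origR}\\
\calG(\widetilde\pi)&=\Theta\bigg(\frac{\Lambda_P(d_P+1)}{\beta n}+\beta\lambda\Lambda_PB^2\bigg)
\quad\text{for } n\gtrsim\frac{\tr(\Sigma_P^\dagger)}{\beta B^2}.\label{eq:origP}
\end{align}
The lower halves are meant in the minimax sense. Their appendix specifies them as $G=\Omega(\Lambda_R\sqrt{d_R/n})$ and $\calG=\Omega((d_P+1)/(\beta n))$ on suitably chosen instances.

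\paragraph{Recovering the upper bounds.}
Theorems~\ref{thm:rlhf} and~\ref{thm:dpo} give the upper halves, with no condition on $n$. Three qualifications are necessary.
\begin{enumerate}
\item In \eqref{eq:origP}, $\Lambda_P$ must be squared (Example~\ref{ex:square}). The original calculation also arrives at $\norm{(\Sigma_P+\lambda I)^{-1}}=\Lambda_P^2$, and then records it as $\Lambda_P$.
\item The constant hidden in \eqref{eq:origP} must depend on $\beta B$. Our factor $K_P^2$ is bounded for $\beta B\le1$, and its quadratic growth cannot be improved (Example~\ref{ex:radius}).
\item Bound \eqref{eq:origR} fails if the policy oracle may break ties arbitrarily at unobserved contexts (Example~\ref{ex:ties}). Proposition~\ref{prop:ties} bounds the extra cost of such an oracle.
\end{enumerate}

\paragraph{Recovering the RLHF lower bound.}
Take $B=2F/\beta$, so that $\Pi$ contains $\pi_r^*$ for every $r\in\calF$. Theorem~\ref{thm:lower} gives $G=\Omega(\Lambda\sqrt{d/n})$ for all $\beta$, all $d\ge4$ and all $n\ge d\Lambda^2/\min\{1,F\}^2$. By Corollary~\ref{cor:theta}, this rate also holds for $\calG$ when $\beta\le(dns)^{-1/2}$ and $n$ is as required there. It cannot hold for $\calG$ at fixed $\beta$ and fixed coverage as $n\to\infty$, because \eqref{eq:master} below gives RLHF the rate $1/(\beta n)$ as well.

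\paragraph{Recovering the DPO lower bound.}
Take $F=1$. For
\[
n\ge\max\{1,\beta B\}^2\,\frac{\tr(\Sigma^{-1})}{\beta^2B^2}
\qquad\text{and}\qquad \beta\ge(dns)^{-1/2},
\]
Corollary~\ref{cor:theta} gives $\calG=\Omega(1/(\beta ns))$, and hence $\calG=\Omega((d+1)/(\beta n))$. If $s\le d^{-2}$ and $\lambda\le d/(n\beta^2B^2)$, it gives the whole expression in \eqref{eq:origP}, since then $1/s\ge\Lambda d$.

The first condition has $\beta^2B^2$ where \eqref{eq:origP} has $\beta B^2$. The printed condition cannot suffice. By Lemma~\ref{lem:tilt}, every policy in $\Pi$ has $\calG\le2\beta B^2$, which vanishes as $\beta\to0$, whereas $d/(\beta n)$ does not vanish at the printed threshold. The second condition follows from the first when $B\le d$. Some condition of this kind is needed, because the bound \eqref{eq:master} stays finite as $\beta\to0$ with $\beta B$ fixed.

\paragraph{What is simpler.}
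The original proof uses a decomposition of the RLHF gap, concentration over contexts, smoothness and strong convexity of log-sum-exp, and four imported statistical bounds. The shortest alternative we can assemble from later work shares the reduction to logistic regression and uses Lemma~\ref{lem:tilt}. It still imports an estimation theorem, and it obtains lower bounds through a reduction to testing or an entropy method. Here the estimation theorem takes two displays. The lower bounds are proved directly for arbitrary policies, with no packing, no testing lemma, no curvature constant and no separate treatment of small and large $\beta$.

\section{Concluding Discussion}

The RLHF and DPO rates are two branches of one upper bound, and two ranges of one function in the lower bound. Both branches apply to both methods. The guarantees therefore differ only through the dimension, radius and coverage of the two parametrizations.

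On the hypercube family our bounds match for bounded radii. For arbitrary features, the DPO upper bound $\Lambda_P^2d_P/(\beta n)$ exceeds the lower bound $\Lambda_P^2/(\beta n)$ by a factor $d_P$. The original argument leaves a factor $\Lambda_P^2$. We do not determine the exact joint dependence on coverage and dimension, and we do not address the extensions in Sections 5--7 of \citet{nika}.

\appendix
\section*{Appendix}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the complete proof. Appendix~\ref{app:corrections} justifies the corrections and is not used in the proof.

\section{Statistical Upper Bounds for RLHF and DPO (Section~\ref{sec:main})}\label{app:upper}

For both methods, $w$ ranges over a compact convex set that contains $w^*$ and lies in the ball of radius $M$. The policy attached to $w$ and its logits in \eqref{eq:loss} are
\begin{equation}\label{eq:common}
\pi(y|x)\propto\pi^*(y|x)\,e^{\ip{w-w^*}{\chi(x,y)}/\beta},
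\qquad u_i=b_i+\ip{w-w^*}{z_i}.
\end{equation}
For RLHF, both formulas follow from $r_\omega=r^*+\ip{w-w^*}{\phi}$. For DPO, the first is loglinearity. It shows that $\beta\log(\pi_\theta/\mu)$ equals $r^*+\ip{w-w^*}{\psi}$ plus a function of $x$, which gives the second. Let $\widehat w$ minimize the loss, and put $\Delta=\widehat w-w^*$. Then $\norm{\Delta}\le2M$.

\begin{lemma}\label{lem:tilt}
Let $p,q$ be distributions on a finite set with $p\propto q\,e^{f/\beta}$ and $|f|\le\varepsilon$. Then
\[
\beta\KL(p\|q)\le\min\{2\varepsilon,\ \varepsilon^2/(2\beta)\}.
\]
\end{lemma}

\begin{proof}
Since $q=p\,e^{-f/\beta}/\E_pe^{-f/\beta}$, we have
\[
\beta\KL(p\|q)=\E_pf+\beta\log\E_pe^{-f/\beta}.
\]
Each term is at most $\varepsilon$. By \eqref{eq:H} with $\ell=2\varepsilon/\beta$, their sum is at most $\varepsilon^2/(2\beta)$.
\end{proof}

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have $n\norm{\Delta}_\Sigma^2\le K^2(d+\log(1/\delta))$.
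\end{lemma}

\begin{proof}
Put $t_i=\ip{\Delta}{z_i}$ and $\xi_i=o_i-\sigma(b_i)$. Then $\norm{t}^2=n\norm{\Delta}_\Sigma^2$ and $|t_i|\le4M$. Let $P$ be the orthogonal projection onto $\{(\ip{a}{z_i})_{i\le n}:a\in\R^d\}$. It does not depend on the labels, has rank at most $d$, and fixes $t$.

The sigmoid is increasing, $\sigma'\ge1/10$ on $[-2,2]$, and $|b_i|\le1$. Hence $|\sigma(b_i+t_i)-\sigma(b_i)|\ge\min\{|t_i|,1\}/10\ge|t_i|/K$. The loss cannot decrease as we move from $\widehat w$ toward $w^*$, so $\sum_i(\sigma(b_i+t_i)-o_i)t_i\le0$. Together these give
\[
\frac{\norm{t}^2}{K}\le\sum_i\big(\sigma(b_i+t_i)-\sigma(b_i)\big)t_i\le\ip{\xi}{t}\le\norm{P\xi}\,\norm{t},
\]
and thus $\norm t\le K\norm{P\xi}$.

Let $g\sim N(0,2P)$ be independent of $\xi$. The $\xi_i$ are independent and centered, and each lies in an interval of length one. Applying \eqref{eq:H} to each $g_i\xi_i$, conditionally on $g$, yields
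\[
\E e^{\norm{P\xi}^2}=\E e^{\ip{g}{\xi}}\le\E e^{\norm{g}^2/8}=2^{\operatorname{rank}(P)/2}\le e^d.
\]
By Markov's inequality, $\norm{P\xi}^2\le d+\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rlhf} and~\ref{thm:dpo}]
On the event of Lemma~\ref{lem:mle},
\[
\norm{\Delta}^2\le\Lambda^2\big(\norm{\Delta}_\Sigma^2+\lambda\norm{\Delta}^2\big)
\le\Lambda^2\Big(\frac{K^2(d+\log(1/\delta))}{n}+4\lambda M^2\Big)=:\varepsilon^2.
\]
By \eqref{eq:common}, Lemma~\ref{lem:tilt} applies at each context with $f=\ip{\Delta}{\chi(x,\cdot)}$. Averaging over $\rho$ and using \eqref{eq:gap}, the output of either method satisfies
\begin{equation}\label{eq:master}
G-D=\calG\le\min\{2\varepsilon,\ \varepsilon^2/(2\beta)\}.
\end{equation}
The first branch with $M=F$ is Theorem~\ref{thm:rlhf}. The second with $M=\beta B$ is Theorem~\ref{thm:dpo}.
\end{proof}

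\section{Statistical Lower Bounds for RLHF and DPO (Section~\ref{sec:main})}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances are admissible.}
We have $\norm{\phi}\le1$ and $16\ip{\phi(v)}{\phi(y)}\ge9-3-3-1>0$. Since $R\le\min\{1,F\}$, it follows that $r_v\in\calF$. The optimal regularized policy $\pi_v^*$ has parameter $\theta_\mu+R\phi(v)/\beta=Rv/(4\beta\sqrt d)$. This parameter and $\theta_\mu$ have norm at most $R/\beta\le B$. Explicitly,
\[
\pi_v^*(y)=\prod_{j=1}^d\frac{e^{\tau v_jy_j}}{2\cosh\tau},\qquad \tau=\frac{R}{16\beta d}.
\]

\emph{Wrong coordinates are costly.}
For any policy $\pi$, let $m_j=\E_{y\sim\pi}y_j$ and $J_v=\{j:v_jm_j\le0\}$. Obtain $q$ from $\pi_v^*$ by making the coordinates in $J_v$ uniform. Then
\begin{equation}\label{eq:cost}
\KL(\pi\|\pi_v^*)=\KL(\pi\|q)+\sum_{j\in J_v}\big(\log\cosh\tau-\tau v_jm_j\big)\ge|J_v|\log\cosh\tau.
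\end{equation}

\emph{Many coordinates are wrong.}
Now let $\pi$ be the learner's output, and let $A_v$ be the event $|J_v|\le d/4$. Let $\Prob_v$ be the joint law of the labels and the learner's randomness in instance $v$. Let $\Prob_0$ be the same law with independent fair labels. The design, the features and $\mu$ do not depend on $v$.

For fixed $m$ and uniformly random $v$, the events $j\in J_v$ are independent, each with probability at least $1/2$. By Markov's inequality and \eqref{eq:H}, the fraction of $v$ with $|J_v|\le d/4$ is at most
\[
e^{d/4}\,\E e^{-|J_v|}\le e^{d/4-d/2+d/8}=e^{-d/8}.
\]
Averaging over $m$ under $\Prob_0$, we find a $v$ with $\Prob_0(A_v)\le e^{-d/8}$.

Fix this $v$ and let $L=d\Prob_v/d\Prob_0$. Its logits satisfy $\sum_ib_i^2=ns\norm{R\phi(v)}^2\le d/4$. Since $|2\sigma(b)-1|\le|b|/2$,
\[
\E_0L^2=\prod_i\big(1+(2\sigma(b_i)-1)^2\big)\le e^{\sum_ib_i^2/4}\le e^{d/16}.
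\]
By Cauchy--Schwarz,
\[
\Prob_v(A_v)=\E_0[L\mathbf 1_{A_v}]\le\big(e^{d/16}e^{-d/8}\big)^{1/2}=e^{-d/32}.
\]

\emph{Conclusion.}
Integrating $\tanh u\ge\frac23\min\{u,1\}$ over $[0,\tau]$ gives $\log\cosh\tau\ge\frac13\min\{\tau,\tau^2\}$. Outside $A_v$, \eqref{eq:gap} and \eqref{eq:cost} therefore give
\[
\calG(\pi)\ge\frac{\beta d}{12}\min\{\tau,\tau^2\}=\min\Big\{\frac R{192},\ \frac{R^2}{3072\,\beta d}\Big\}.
\]
For the unregularized gap, write $r_v(y)=a_0+\sum_{j=1}^da_jy_j$, where $a_j=\beta\tau v_j$ for $j\ge2$. Then $G(\pi)=\sum_{j=1}^d(|a_j|-a_jm_j)\ge\beta\tau(|J_v|-1)$. If $d\ge4$ and $|J_v|>d/4$, then $|J_v|-1\ge|J_v|/2>d/8$. Hence $G(\pi)\ge R/128$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
The condition on $n$ makes $R=\frac12\sqrt{d/(ns)}$, which gives the lower bound. By \eqref{eq:common}, either method outputs a product distribution whose $j$th factor is that of $\pi_v^*$ tilted by $f=\Delta_jy_j/(4\sqrt d)$. Apply Lemma~\ref{lem:tilt} once to the whole policy and once to each factor. Since KL divergence adds over factors,
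\[
\calG\le\min\big\{2\norm{\Delta},\ \norm{\Delta}^2/(32\beta d)\big\}.
\]
Lemma~\ref{lem:mle} gives $\norm{\Delta}^2\le K^2(d+\log(1/\delta))/(ns)$, and the claim follows because $K\ge2$.
\end{proof}

\paragraph{Designs with $\Sigma=sI$.}
Let $k$ be the power of two with $d\le k<2d$. Take $d$ columns of the $k\times k$ Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. They are orthogonal, so the rows $h_1,\dots,h_k\in\{-1,1\}^d$ satisfy $\sum_jh_jh_j^\top=kI$. Choose an integer $1\le N\le n/k$. Compare each $h_j$ with $-h_j$ exactly $N$ times, and let the remaining queries compare an action with itself. Since $\phi(h_j)-\phi(-h_j)=h_j/(2\sqrt d)$, we get $\Sigma=sI$ with $s=Nk/(4dn)$. These values approximate every point of $[1/(2n),1/(4d)]$ within a factor of two.

\section{Necessity of the Corrections (Section~\ref{sec:compare})}\label{app:corrections}

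Each example satisfies $r^*\in\calF$ and $\mu,\pi^*\in\Pi$. In each, the reward features are linear functions of the policy features, as the original DPO theorem requires.

\begin{example}[The power of $\Lambda_P$]\label{ex:square}
Fix $d$ and take the hypercube family with $\beta=B=F=1$, $\lambda=1/n$ and $s=\Theta(n^{-1/2})$. Then $\tr(\Sigma^{-1})=o(n)$, so all sample size conditions hold for large $n$. By Corollary~\ref{cor:theta}, on some instance DPO has $\calG=\Omega(n^{-1/2})$ with probability at least $1-e^{-d/32}$. But $\Lambda_P=\Theta(n^{1/4})$, so \eqref{eq:origP} asserts $\calG=O(n^{-3/4})$. The same example excludes every power of $\Lambda_P$ below two.
\end{example}

\begin{example}[The dependence on $\beta B$]\label{ex:radius}
Take one context, actions $y=\pm1$, $\phi(y)=\psi(y)=y$, $r^*=0$, uniform $\mu$ and $B=1$. One query compares the two actions, and the others compare an action with itself. Then $\Sigma_P=4/n$, and the condition in \eqref{eq:origP} holds for large $\beta$. The DPO loss is strictly monotone in $\theta$, so DPO returns $\theta=\pm1$. For either label,
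\[
\calG=\beta\KL\big(\mathrm{Ber}(\sigma(2))\,\|\,\mathrm{Ber}(1/2)\big)>0.3\beta.
\]
As $\lambda\to0$, the expression in \eqref{eq:origP} is $O(1/\beta)$, with either power of $\Lambda_P$. The hidden constant must therefore grow at least as fast as $(\beta B)^2$.
\end{example}

\begin{example}[Unobserved contexts]\label{ex:ties}
Take $2n$ equally likely contexts, actions $y\in\{0,1\}$, $\phi(x,y)=y$ and $\psi(x,y)=ye_x$. Let $r^*=0$, let $\mu$ be uniform, and set $\beta=F=1$ and $B=\sqrt{2n}$. Every query compares the two actions, so $\Sigma_R=1$. Given the estimate $\widehat\omega\in[0,1]$, set $\theta_x=\widehat\omega$ at observed contexts and $\theta_x=1$ elsewhere. Then $\pi_\theta\in\Pi$ maximizes the estimated regularized value at every observed context. At least half of the contexts are unobserved, so
\[
\calG(\pi_\theta)\ge\tfrac12\KL\big(\mathrm{Ber}(\sigma(1))\,\|\,\mathrm{Ber}(1/2)\big)>0.05.
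\]
The expression in \eqref{eq:origR} with $\lambda=1/n$ tends to zero.
\end{example}

Finally, we bound the cost of arbitrary tie-breaking, under the assumptions used in the original RLHF proof.

\begin{proposition}\label{prop:ties}
Suppose that $x_1,\dots,x_n$ are independent draws from $\rho$ and that $\pi^*,\widehat\pi\in\Pi$. Let $\pi\in\Pi$ maximize the regularized value of $\widehat r$ averaged over $x_1,\dots,x_n$. If $\Sigma_P$ is nonsingular, then $\pi=\widehat\pi$. In general, with probability at least $1-\delta$,
\[
\calG(\pi)\le\calG(\widehat\pi)+\frac{8\beta B\,(d_P+\log(1/\delta))}{n}.
\]
\end{proposition}

\begin{proof}
Let $U_i$ be the span of all differences $\psi(x_j,y)-\psi(x_j,y')$ with $j\le i$. Let $p_i$ be the $\rho$-mass of the contexts that have a feature difference outside $U_i$.

By \eqref{eq:gibbs}, $\pi$ and $\widehat\pi$ agree at the observed contexts, so the difference of their parameters is orthogonal to $U_n$. They therefore agree at every context whose feature differences lie in $U_n$. If $\Sigma_P$ is nonsingular, this is every context. At any other context, Lemma~\ref{lem:tilt} with $\varepsilon=2\beta B$ bounds the gap of $\pi$ by $4\beta B$. Thus $\calG(\pi)\le\calG(\widehat\pi)+4\beta Bp_n$.

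Let $I_i$ indicate $U_i\ne U_{i-1}$, so that $\sum_iI_i\le d_P$. Given $x_1,\dots,x_{i-1}$, the variable $I_i$ is Bernoulli with mean $p_{i-1}$, so the conditional mean of $e^{-I_i}$ is at most $e^{-p_{i-1}/2}$. Hence $\E\exp\sum_{i=1}^n(p_{i-1}/2-I_i)\le1$. The $p_i$ are nonincreasing, so Markov's inequality gives $np_n/2\le d_P+\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\end{document}
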